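# Nash Equilibria in Symmetric Games with One-Way Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game networks of Bouyer, Markey and Vester, identical players move in separate copies of an arena, and each player's objective depends only on what he observes. We ask for which patterns of observation the existence of a pure Nash equilibrium is decidable. We answer this for every finite Cayley graph, when objectives are given in LTL, all players start in the same state, and each sees exactly his own state and those of his neighbours. Existence of an equilibrium, symmetric or not, is decidable if and only if observation is mutual. In particular, it is undecidable on a one-way ring of three players. We also show that it is undecidable whether a Moore machine is the square of another one.

## 1 Introduction

**Networks of identical players.** Bouyer, Markey and Vester [4] introduced symmetric game networks to model systems built from many copies of one device. Each player controls his own copy of an arena, sees part of the global state, and has an objective that he can evaluate from what he sees. The aim is to find one strategy that forms a Nash equilibrium when everybody uses it. They prove that this problem is undecidable for LTL objectives, by adapting the argument of Pnueli and Rosner [15].

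**Who observes whom.** In that result the observation relation is chosen to suit the reduction. A designer usually has no such choice, because the devices already sit on a ring, a torus or some other fixed topology. For which topologies is the problem decidable?

Distributed synthesis suggests looking for an information fork, that is, two cooperating players with incomparable knowledge [8]. On a one-way ring, the opponents of a given deviator have no fork. They form a pipeline, for which synthesis is decidable [15]. There is no fork either if every player sees all the others except his successor. We show that equilibrium existence is undecidable in both cases.

**Our contributions.** Let the players be the elements of a finite group $G$, and let player $g$ be observed by the players $gs$, for $s$ in a generating set $S$. We consider pure strategies, observable LTL objectives and a common initial state.

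Our main result is that existence of a Nash equilibrium, and of a symmetric one, is undecidable for *every* fixed pair $(G,S)$ with $S\neq S^{-1}$. This holds even for co-safety objectives and for finite-memory equilibria. When $S=S^{-1}$, a routine punishment argument gives decidability, so the classification is complete.

The undecidability comes from uncertainty about who deviated. A player who sees a neighbour move cannot tell whether that neighbour is deviating or punishing someone else. We link infinitely many deviations in this way, one for each step of a Turing machine. The main obstacle is that the deviator's objective cannot mention the players who relay his deviation. Since these players are identical, they can also stand in for one another. We overcome this with tests that reveal hidden states up to a permutation, and with a counting argument that lets the deviator compensate for the permutation.

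On one-way rings we give a second proof, which needs no constraints in the arena. It shows that, for each $m\ge2$, one cannot decide whether a Moore machine is a cascade of $m$ identical machines.

**Related work.** Under imperfect information, equilibrium existence is undecidable in general and decidable for two players [7, 10]. It is also decidable with hierarchical observation [1] and for some games with a public signal [2]. Bouyer and Thomasset [5] study communication graphs, but their states are public and their messages are unbounded. We know of no earlier classification of the topologies of symmetric game networks.

The closest idea is due to Ehlers and Finkbeiner [6]. They prove that synthesis is undecidable for a pipeline of two identical processes, because a process cannot tell its position. Their specification reads the internal signals, which our objectives cannot do. Their argument also needs the strategies to be equal, whereas our main theorem covers asymmetric equilibria too. Specifications that cannot read internal signals are studied for distributed synthesis in [9].

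The bids in Section 3 are a cyclic variant of the matching-pennies module of [4]. Our reduction for Moore machines uses one track to control another, as Jalonen and Kari do for conjugacy of cellular automata [12].

## 2 Cayley game networks

### 2.1 Definitions

Words are indexed from $0$, and $x_{<t}$ is the prefix of $x$ of length $t$. An *arena* is a finite directed graph in which every state has a successor.

**Definition 1.** Let $G$ be a group with $n$ elements and let $S\subseteq G\setminus\{1\}$ generate $G$. A *Cayley game network* on $(G,S)$ consists of an arena with state set $Q$, an initial state, and an LTL formula over the alphabet $Q^{\{1\}\cup S^{-1}}$.

The players are the elements of $G$. They all start in the initial state and move simultaneously, each in his own copy of the arena. The *view* of player $g$ in a configuration $z\in Q^G$ is $(z_{gq})_{q\in\{1\}\cup S^{-1}}$. He wins a play if his sequence of views satisfies the formula.

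A *strategy* maps each finite sequence of views to a successor of the player's current state. A profile is *symmetric* if all players use the same strategy. This is the symmetric game network of [4] with observation relations $\mathsf{Id}(\{g\}\cup gS^{-1})$ and representation $\pi_{g,h}(k)=hg^{-1}k$.

Given a profile $\sigma$, a player $d$ and an infinite path from the initial state, there is exactly one play in which $d$ follows the path and the others follow $\sigma$. The profile is a *Nash equilibrium* if no player who loses its outcome has a path that makes him win. The path may depend on $\sigma$, so a deviator can anticipate the next moves of the others.

An objective is *co-safety* if every winning play has a finite prefix all of whose continuations are winning.

We say that $gs$ *observes* $g$ when $s\in S$, and we write $g\to gs$. Put $S_1=S\setminus S^{-1}$. For a player $d$:

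- his *witnesses* are the players in $dS$;
- his *one-way witnesses* are those in $dS_1$, whom he does not observe;
- his *outsiders* are the players not in $\{d\}\cup dS$.

**Example.** Take $G=\mathbb Z_n$, written additively, with $n\geq3$. The set $\{+1,-1\}$ gives the two-way ring, and $\{+1\}$ gives the one-way ring. With $S=G\setminus\{0,-1\}$, everybody sees everybody except his own successor.

**Problem.** Fix $(G,S)$. The *(symmetric) existence problem* asks whether a given Cayley game network on $(G,S)$ has a (symmetric) Nash equilibrium.

### 2.2 Routes

A *route* is a sequence $(v_1,\dots,v_L)$ of distinct elements of $G\setminus\{1\}$ with $v_L\in S^{-1}$, such that, with $v_0=1$, each $v_i$ observes $v_{i-1}$ and no $v_j$ with $j<i-1$. It carries information from player $1$ back into his view, without shortcuts.

Let $K$ be the set of elements that lie on a route. Let $U$ be the set of second elements of routes. The elements of $U$ are outsiders of player $1$.

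We use the theorem of Scherk, Kemperman and Wehn ([14]; see [11, Corollary 7]): if $A,B$ are finite subsets of a group and $A\cap B^{-1}=\{1\}$, then $|AB\setminus A|\ge |B|-1$.

**Lemma 2.** *The first elements of routes are exactly the elements of $S$, and their last elements are exactly those of $S^{-1}$. A route that starts in $S_1$ has length at least $2$.*

*Proof.* A shortest path from $1$ to $q\in S^{-1}$ gives a route ending in $q$.

Let $A$ be the set of elements from which some path, possibly empty, reaches $1$ without containing any element of $S$. Let $B=S^{-1}\cup\{1\}$. Then $A\cap B^{-1}=\{1\}$. An element of $AB\setminus A$ has an edge into $A$ without belonging to $A$, so it lies in $S$. The inequality above therefore gives $AB\setminus A=S$.

Hence each $s\in S$ has a path to $1$ containing no other element of $S$. A shortest such path, with its final vertex removed, is a route. The remaining claims follow from the definition. ∎

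## 3 Our results

**Theorem 3.** *Fix a finite group $G$ and a generating set $S\subseteq G\setminus\{1\}$, and consider Cayley game networks on $(G,S)$.*

1. *If $S=S^{-1}$, the existence problem and the symmetric existence problem are decidable.*
2. *If $S\ne S^{-1}$, both are undecidable. More precisely, even for co-safety objectives, no algorithm separates the networks that have a finite-memory symmetric Nash equilibrium from those that have no Nash equilibrium at all.*

### Decidability with mutual observation

The first part adapts the usual description of equilibrium outcomes by punishments, as in [3]. We include it for completeness.

*Proof of Theorem 3(1).* Take a deterministic parity automaton for the objective. Consider the finite parity game whose positions consist of a view of a player $d$ and a state of the automaton. At each step, the players observed by $d$ jointly choose their next states, and then $d$ chooses his. They try to make him lose.

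Call a play $z$ *sustainable* if, for every player $d$ who loses it and at every step, changing only the move of $d$ leads to a position won by his opponents. The sustainable plays form an effectively ω-regular set.

The outcome of an equilibrium is sustainable. Otherwise, by determinacy, a loser could move to a position that he wins and then follow a winning strategy.

Conversely, let $z$ be sustainable, and fix a positional strategy that wins for the opponents on their winning region. Each player follows $z$ until he sees another player leave it. If a single observed player $d$ leaves first, and $d$ loses $z$, he plays his component of the fixed strategy against $d$. He computes the other components from the moves of $d$. In all other cases he plays in some fixed way.

A lone deviator leaves $z$ strictly before anyone else. Since $S=S^{-1}$, all the players he observes see this happen. They therefore carry out the same punishment, and the profile is an equilibrium.

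Finally, under a symmetric profile all players follow the same path, and for such a $z$ the profile just built is symmetric. Both problems thus reduce to emptiness of an ω-regular set. ∎

### From hidden states to observable objectives

From now on $S_1\neq\emptyset$. We first show how an observable objective can constrain players that it cannot mention.

Let $\Lambda$ be a finite alphabet containing a letter $0$. Add a disjoint copy of $\mathbb Z_{n+1}$, whose elements are called *bids*. The game is played in rounds $t=0,1,\dots$, and in each round every player writes a letter or a bid. He may also take a name, as described below.

The *record* of a player in a round has three components:

- what he wrote in this round;
- whether he is *active*, meaning that he wrote something other than $0$ in an earlier round;
- whether he took a name in an earlier round.

Let $R$ be the set of records. A *report* is an element of $R^K$. The report *around* $d$ in a round maps each $v\in K$ to the record of player $dv$.

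**The arena.** A round consists of the following steps.

1. There is one *writing step*.
2. There are $n$ *naming steps*. In each, a player without a name may take any name in $G$. He keeps it until the end of the round. Several players may take the same name.
3. For each route $P=(v_1,\dots,v_L)$ and each report $\alpha$, in a fixed order, there is a *test* $(P,\alpha)$ with steps $0,\dots,L$. In step $0$, any player named $1$ may *ring*. In step $i\geq1$, any player with name $v_i$ and record $\alpha(v_i)$ may ring. There are no other choices.

A state stores the current step, the round number modulo a fixed integer $\ell$, the record, the name, and whether the player has just rung.

A player is *silent* if he never takes a name. He then never rings, and his states are determined by the word he writes. For a profile $\sigma$ and $x\in\Lambda^\omega$, let $\rho_\sigma(d,x)$ be the play in which $d$ silently writes $x$ and the others follow $\sigma$.

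The test $(P,\alpha)$ *fails for* $d$ if exactly one of the following happens: $d$ rings in step $0$; $dv_L$ rings in step $L$. Player $d$ can see whether it fails.

A *relabelling* is a permutation of $K$ that preserves $S$ and $U$ and fixes $S^{-1}$ pointwise. In particular it preserves $S_1$.

**Lemma 4.** *Fix the strategies of all players other than $d$, and a history that ends with the naming steps of some round. Suppose that $d$ is named $1$, and let $\beta$ be the report around $d$. Then $d$ can play the tests of this round so that, for every report $\alpha$, either some test $(P,\alpha)$ fails for him, or $\beta=\alpha\circ\nu$ for a relabelling $\nu$.*

*Proof.* By translation, assume $d=1$. Let $\nu(w)$ be the name of $w$, if he has one. Call a test $(P,\alpha)$ with $P=(v_1,\dots,v_L)$ *supported* if there is a route $P'=(w_1,\dots,w_l)$ such that:

- $w_l=v_L=\nu(w_l)$;
- $\nu(P')=(\nu(w_1),\dots,\nu(w_l))$ is a subsequence of $P$;
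- $\beta(w_j)=\alpha(\nu(w_j))$ for all $j$.

This notion does not depend on what happens during the tests.

*Player $d$ can make every unsupported test fail.* At the start of a test, compare the continuation in which he rings in step $0$ with the one in which he does not. If the test fails in neither, the states of $v_L$ differ at step $L$.

Only the state of $d$ differs at step $0$. Suppose the state of another player first differs at step $i$. Then he is allowed to ring in step $i$, so he has name $v_i$ and record $\alpha(v_i)$. He must also observe a player whose state differed earlier.

Start from $v_L$ and repeatedly pass to an observed player whose state differs earliest. This process ends at $d$. Read forwards, the resulting path has no shortcut, by the choice of earliest players. It is thus a route, and it supports the test.

*If all tests $(P,\alpha)$ are supported, then $\nu$ restricts to a relabelling and $\beta=\alpha\circ\nu$.* We show by induction on $L$ that $\nu$ permutes the routes of length $L$, and that $\beta=\alpha\circ\nu$ on their elements.

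Let $P$ have length $L$ and let $P'$ support $(P,\alpha)$. If $P'$ were shorter, $\nu(P')$ would be a route by induction. It would also be a proper subsequence of $P$ with the same last element, giving a shortcut in $P$. Hence $\nu(P')=P$.

The map $P\mapsto P'$ is therefore injective on the finite set of routes of length $L$. So it is bijective, which completes the induction.

It follows that $\nu$ maps $K$ onto $K$, preserves the sets of first and of second elements of routes, and fixes every last element. By Lemma 2 it is a relabelling. ∎

A *rulebook* assigns to each $p\in\Lambda^*$ a set $\mathsf{Adm}(p)$ of *admissible* reports, subject to two conditions.

- If $\alpha\in\mathsf{Adm}(p)$ and $\nu$ is a relabelling, then $\alpha\circ\nu\in\mathsf{Adm}(p)$.
- For each $\alpha$, the set $\{p:\alpha\in\mathsf{Adm}(p)\}$ is given by a first-order formula that uses letters, order, and positions modulo $\ell$.

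When $d$ writes $x$, the report around $d$ in round $t$ is called admissible if it lies in $\mathsf{Adm}(x_{<t})$.

A *writing policy* gives a player's next letter in $\Lambda$ as a function of the words written so far by the players he observes, indexed by their relative positions.

**Proposition 5.** *From a rulebook one can compute a co-safety LTL objective on the arena above, with the following properties.*

*(a) If $\sigma$ is a Nash equilibrium, then for all $d$ and all $x\in\Lambda^\omega$, every report around $d$ in $\rho_\sigma(d,x)$ is admissible.*

*(b) Suppose that all reports around $d$ are admissible whenever $d$ silently writes a word of $\Lambda^\omega$ and the others silently follow a given writing policy. Then there is a symmetric Nash equilibrium. It has finite memory if the policy does.*

*Proof.* Let $x$ be the word written by $d$. Say that $d$ *exposes a violation* in round $t$ if all of the following hold:

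- $x_{<t}\in\Lambda^t$, and he took no name before round $t$;
- he takes the name $1$ in the first naming step of round $t$;
- for every $\alpha\in\mathsf{Adm}(x_{<t})$, some test $(P,\alpha)$ fails for him in round $t$.

Consider the first round in which $d$ or a player he observes bids. Player $d$ wins if this round exists and one of the following holds in it.

- **(W1)** He bids $b+1$, and some player he observes bids $b$.
- **(W2)** No player he observes bids, and he exposed a violation in an earlier round.

This is a co-safety condition, and it is first-order definable on the views of $d$. Kamp's theorem [13] effectively translates it into LTL.

*(a)* We first show that nobody bids in the outcome of $\sigma$. Otherwise, consider the first round with a bid. A witness of a bidder could win by (W1), by changing only what he writes in that round. So he already wins, and he can do so only by (W1). In particular he is himself a bidder.

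Since $S$ generates $G$, every player bids in that round and satisfies (W1). There is then a cycle of at most $n$ players along which each bid exceeds the previous one by $1$. This is impossible modulo $n+1$. Thus nobody bids, and every player loses.

Consequently no player $d$ has a bid-free path on which he exposes a violation, say in round $t$. If he had one, he could follow it until round $t+1$, or until the first round in which a player he observes bids, whichever is earlier. By bidding suitably in that round he would win.

Now suppose the report $\beta$ around $d$ in round $t$ of $\rho_\sigma(d,x)$ is not admissible. Let $d$ follow this play through the writing step of round $t$, take the name $1$, and play the tests as in Lemma 4. No admissible $\alpha$ satisfies $\beta=\alpha\circ\nu$ for a relabelling $\nu$. So he exposes a violation, a contradiction.

*(b)* Every player uses the following strategy. He writes according to the policy, reading bids as $0$. In a naming step, if he is an unnamed player $w$ and sees that $ws^{-1}$ has name $g$, he takes the name $gs$, breaking ties by a fixed order on $S$. He takes no name otherwise. He rings only in steps $i\ge1$ of tests, and does so when he is allowed to and a player he observes rang in step $i-1$.

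Let $d$ follow any path. Nobody else bids, so he can win only by exposing a violation in some round $t$. Before that round nobody takes a name, so the actual report $\beta$ in round $t$ is admissible. During the naming steps each player $w$ takes the name $d^{-1}w$.

In a test $(P,\beta)$, only $dv_i$ may ring in step $i$, and for $i\geq 1$ he copies $dv_{i-1}$. No such test fails. So $d$ cannot win. ∎

### Undecidability with one-way observation

Let $M$ be a deterministic Turing machine started on the empty tape. No algorithm separates the machines that accept from those that reject. We may assume that $M$ makes at least two steps, never moves left of cell $0$, and erases its tape before accepting.

Encode its configurations in the usual way as words $c_0,c_1,\ldots\in\Gamma^\omega$, each ending in blanks $\square$. There is a local rule $\delta$ with $\delta(\square,\square,\square)=\square$ and
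$$c_{k+1}(j)=\delta\big(c_k(j-1),c_k(j),c_k(j+1)\big)\qquad(j\in\mathbb Z),$$
where negative cells are blank. We arrange that a symbol $\bot$ occurs in some $c_k$ if and only if $M$ rejects, and that it never occurs in $c_0$ or $c_1$. If $M$ accepts, the head disappears, so $c_k=\square^\omega$ for all large $k$.

Choose a shortest nonempty sequence $s_0,\dots,s_{r-1}$ in $S_1$ with product $1$. Extend it periodically and put $d_k=s_0\cdots s_{k-1}$. We call $d_0,\dots,d_{r-1}$ *the cycle*. By minimality these players are distinct, and
$$d_k^{-1}d_{k+j}\notin S_1\qquad(2\le j<r).\tag{1}$$
Thus $d_{k+1}$ is the only one-way witness of $d_k$ on the cycle.

The plan is that when $d_k$ writes configuration $c_k$, the following players on the cycle must write $c_{k+1},c_{k+2},\dots$. The witnesses can escape this duty by all protesting. They will be unable to do so along the true computation.

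**Words and tasks.** Let
$$\Lambda=\{0,\#,?\}\ \cup\ (S_1\times\Gamma)\ \cup\ \{\langle g\rangle:g\in G\}.$$
The letter $\#$ is a *protest*, the pairs are *data letters*, and the $\langle g\rangle$ are *position letters*.

A *data word of level $k$* has the form
$$x=0^{2k}(a_0,\gamma_0)(a_1,\gamma_1)(a_2,\gamma_2)\cdots.$$
It is *true* if $\gamma_0\gamma_1\cdots=c_k$. At level $0$, only true words count as data words. Put $\gamma_j'=\delta(\gamma_{j-1},\gamma_j,\gamma_{j+1})$, with $\gamma_{-1}=\square$, and define
$$F(x)=0^{2k+2}(a_1,\gamma'_0)(a_2,\gamma'_1)\cdots.$$
This is a data word of level $k+1$, and it is true if $x$ is.

A *probe word of level $k$* has the form $0^{2k}(a_0,\gamma_0)(a_1,\gamma_1)\,?^\omega$.

For a data or probe word $x$ of level $k$ and for $s\in S$, define the *task*
$$
T_s(x)=\begin{cases}
F(x)&\text{if $x$ is a data word and } s=a_0,\\
F^j(x)&\text{if $x$ is a data word and } s=d_k^{-1}d_{k+j},\ 2\le j<r,\\
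0^{2k+2}(a_1,\gamma_0')\langle1\rangle^\omega&\text{if $x$ is a probe word and } s=a_0,\\
0^\omega&\text{otherwise.}
\end{cases}
$$
The cases are disjoint by (1). The element $a_0$ selects a one-way witness, but the word that this witness must write does not depend on $a_0$.

A finite word is *legal* if it is a prefix of a data word or of a probe word. It is *contestable* if it is a prefix of a data word of level at least $1$ and contains at least three data letters.

A legal word $p$ of length $t$ determines the first $t+1$ letters of every task. Indeed, tasks of level $k$ begin with $0^{2k+2}$, data and probe words give the same task letter in round $2k+2$, and each later task letter depends only on earlier letters of $x$.

A report *complies* with $p$ if, after some permutation of $S_1$, the letter and the activity bit at each $s\in S$ are those of a player writing $T_s$ in round $t$.

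**The rulebook.** If $p$ is not legal, every report is admissible. If $p$ is legal, a report is admissible when the following three conditions hold.

- **(A1)** No $s\in S$ took a name in an earlier round.
- **(A2)** One of these alternatives holds.
  - *Obedience:* the report complies with $p$, no $u\in U$ has the letter $\#$, and if $p$ is contestable then it contains no $\bot$.
  - *Protest:* $p$ is contestable and every $s\in S$ has the letter $\#$.
- **(A3)** If $p$ is the prefix of length $2k+2+n$ of a probe word of level $k$, then some $q\in S^{-1}$ has a position letter, and every such $q$ has the letter $\langle a_0^{-1}q\rangle$.

These conditions are invariant under relabellings. They are first-order definable with $\ell=2r$. Indeed, a task letter depends only on a bounded suffix of $p$, on $a_0$, on the type of the word and on its level modulo $r$, and the only configuration mentioned is $c_0$.

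Let $\mathcal G_M$ be the network given by Proposition 5.

**Lemma 6.** *If $M$ accepts, then $\mathcal G_M$ has a finite-memory symmetric Nash equilibrium.*

*Proof.* Player $w$ uses the following writing policy in round $t$.

1. Suppose that, among the players he observes, a single one $ws^{-1}$ was the first to write a nonzero letter, and that this player's word $p$ so far is legal. If $p$ is contestable and is not a prefix of a true word, $w$ writes $\#$. Otherwise he writes letter $t$ of the task $T_s$ determined by $p$.
2. In all other cases, if some $ws^{-1}$ wrote $\langle g\rangle$ in round $t-1$, he writes $\langle gs\rangle$, breaking ties by a fixed order. Failing that, he writes $0$.

Since $M$ accepts, the prefixes of true words form a regular language. So the policy has finite memory.

We check the hypothesis of Proposition 5(b). Let $d$ have written a legal word $p$. Condition (A1) holds because everyone is silent. Nobody else writes a nonzero letter until after $d$ has done so, and from then on all witnesses of $d$ apply rule 1 to $d$. The following cases cover all legal words.

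*The word $p$ is a prefix of a true word.* By induction on rounds, each player's word is a prefix of a true word. Indeed, a player applying rule 1 to such a prefix is writing $0^\omega$ or an iterate under $F$ of a true word. A player applying rule 2 has seen no position letter and has written only zeros. So nobody protests, and the witnesses write their tasks. True words contain no $\bot$, so obedience holds.

*The word $p$ is a prefix of a probe word of level $k$.* The witnesses write their tasks. Thus $e=da_0$ writes a data letter in round $2k+2$ and $\langle1\rangle$ afterwards, while the other witnesses write $0$.

The outsiders write $0$ through round $2k+3$. After that, every word they observe is either zero or illegal, so they apply rule 2. An outsider $w$ therefore writes only $0$ or $\langle e^{-1}w\rangle$, and obedience holds.

By Lemma 2 there is a route $(v_1,\dots,v_L)$ with $v_1=a_0$. The players $dv_2,\dots,dv_L$ are outsiders, so each $dv_i$ writes a position letter in every round from $2k+2+i$ on. This gives (A3).

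*The word $p$ is contestable and is not a prefix of a true word.* Then all witnesses protest. ∎

For the converse, fix any Nash equilibrium $\sigma$ of $\mathcal G_M$, not necessarily symmetric. We use Proposition 5(a) throughout. By (A1), if all prefixes of $x$ are legal, then the witnesses of $d$ are silent in $\rho_\sigma(d,x)$.

**Lemma 7.** *The outcome of $\sigma$ is the idle play, in which everybody silently writes $0^\omega$.*

*Proof.* Otherwise let $w$ be one of the first players to leave the idle play, and let $d$ be a player he observes. Player $w$ makes the same move in $\rho_\sigma(d,0^\omega)$. But every word $0^t$ is legal and not contestable, so in that play the witnesses of $d$ are silent and write $0$. ∎

Compliance does not say which one-way witness performs the task selected by $a_0$. The probes ensure that the deviator can nevertheless choose him.

**Lemma 8.** *Fix $d,k,\gamma_0,\gamma_1,a_1$ and $s\in S_1$. There is $a_0\in S_1$ with the following property. If $d$ silently writes $0^{2k}(a_0,\gamma_0)(a_1,\gamma_1)$, then $ds$ is the only witness of $d$ who writes a nonzero letter in round $2k+2$.*

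*Proof.* For $a\in S_1$, let $d$ silently write the probe word with $a_0=a$. No prefix of it is contestable, so all reports comply.

Exactly one witness writes a nonzero letter in round $2k+2$. Call him $d\kappa(a)$, where $\kappa(a)\in S_1$. From then on he is the only active witness. Compliance thus forces him to write $0^{2k+2}(a_1,\gamma'_0)\langle1\rangle^\omega$, and forces the other witnesses to write $0^\omega$.

Suppose $\kappa(a)=\kappa(b)$. The witnesses are silent, so each has the same states in the two probe plays. By induction on steps, so does each outsider. By (A3), some $q\in S^{-1}$ satisfies $a^{-1}q=b^{-1}q$, so $a=b$.

Hence $\kappa$ is a permutation of $S_1$, and we take $a_0=\kappa^{-1}(s)$. The letters of the other players in round $2k+2$ depend only on what $d$ wrote before that round. ∎

**Lemma 9.** *If $\mathcal G_M$ has a Nash equilibrium, then $M$ does not reject.*

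*Proof.* For a sequence $b_0,b_1,\dots$ in $S_1$, define
$$x^k=0^{2k}\big(b_k,c_k(0)\big)\big(b_{k+1},c_k(1)\big)\cdots,\qquad \rho_k=\rho_\sigma(d_k,x^k).$$
Then $F(x^k)=x^{k+1}$. We choose the sequence so that, for every $k$,
$$d_{k+1}\text{ is the only witness of $d_k$ with a nonzero letter in round $2k+2$ of }\rho_k.\tag{2}$$
Condition (2) involves only $b_k$ and $b_{k+1}$. By Lemma 8, every value of $b_{k+1}$ admits a suitable $b_k$. Any finite number of these conditions can thus be met by working backwards, and König's lemma gives a sequence meeting all of them.

Let $I_k$ be the play in which everybody is silent, $d_{k+j}$ writes $x^{k+j}$ for $0\le j<r$, and the players off the cycle write $0^\omega$. The plays $I_k$ and $I_{k+1}$ differ only in the states of $d_k$.

We prove that $\rho_k=I_k$ for all $k$ simultaneously, by induction on steps. Assume agreement up to some step, and consider the next one. The induction hypothesis gives the following fact.

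> (∗) An outsider of $d_k$ makes the same next move in $\rho_k$ as in $\rho_{k+1}$.

Indeed, he is neither $d_k$ nor $d_{k+1}$, so he follows $\sigma$ in both plays, and he has had the same views in both.

Player $d_k$ moves as in $I_k$ by definition. We treat his witnesses and then his outsiders.

*Witnesses.* They are silent, so only writing steps matter. Consider the writing step of round $t$. We show by induction on $k$ that obedience holds in round $t$ of $\rho_k$.

It holds for $k=0$, since no prefix of $x^0$ is contestable. Suppose it holds for $k$. By Lemma 2 there is a route $(s_k,v_2,\dots)$ of length at least $2$. The player $u=d_kv_2$ is an outsider of $d_k$ and a witness of $d_{k+1}$. Since $v_2\in U$, he does not protest in $\rho_k$. By (∗), he does not protest in $\rho_{k+1}$. The protest alternative therefore fails in $\rho_{k+1}$, and obedience holds there.

So the report around $d_k$ complies, for every $k$. Witnesses whom $d_k$ observes write their tasks, which are their words in $I_k$. Among the one-way witnesses, one writes letter $t$ of $x^{k+1}$ and the rest write $0$.

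For $t<2k+2$ all these letters are $0$. For $t=2k+2$ the distinguished witness is $d_{k+1}$, by (2). For larger $t$ he is $d_{k+1}$ again, because by (1) and the induction hypothesis no other one-way witness is active. Hence all witnesses move as in $I_k$.

*Outsiders.* Let $w$ be an outsider of $d_k$. Suppose there is a least $k'>k$ such that $w$ is not an outsider of $d_{k'}$. Then $w\ne d_{k'}$, because $d_{k'}$ is a witness of $d_{k'-1}$. So $w$ is a witness of $d_{k'}$, and he moves in $\rho_{k'}$ as in $I_{k'}$. By (∗) he makes the same move in $\rho_k$, and his moves in $I_k,\dots,I_{k'}$ coincide.

If there is no such $k'$, then $w$ is off the cycle and observes nobody on it. His views so far are those of the idle play, so he remains idle by Lemma 7. This completes the induction.

We have shown along the way that obedience holds in every round of every $\rho_k$. If $c_k$ contained $\bot$, then $k\geq1$, and a long enough prefix of $x^k$ would be contestable and contain $\bot$. This contradicts obedience. ∎

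Lemmas 6 and 9 prove Theorem 3(2).

**Remark.** Existence of a symmetric equilibrium within a given memory bound is decidable [4]. So when $S\ne S^{-1}$, no computable function of the network bounds the memory needed by finite-memory symmetric equilibria.

### Rings and iterative roots

The proof above relies on an arena that restricts who may ring. For symmetric equilibria on one-way rings, no restriction on moves is needed.

A map $f:\Sigma^\omega\to\Sigma^\omega$ is *causal* if $f(x)_j$ depends only on $x_{\le j}$, and *strictly causal* if it depends only on $x_{<j}$. Moore machines compute exactly the finite-state strictly causal maps. Every strictly causal map has a unique fixed point.

**Theorem 10.** *Fix $m\ge2$. Given a Moore machine computing $g:\Sigma^\omega\to\Sigma^\omega$, it is undecidable whether $g=f^m$ for some strictly causal $f:\Sigma^\omega\to\Sigma^\omega$. The same holds if $f$ must be computed by a Moore machine.*

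*Proof.* We construct $g$ so that it has a finite-state root if $M$ accepts, and no root if $M$ rejects.

Put $E(x)_j=\delta(x_{j-3},x_{j-2},x_{j-1})$, reading negative positions as blanks. Then $E^k(c_0)=\square^{2k}c_k$. The map $E$ also acts on finite words, preserving their length.

Let $\Sigma=\Gamma\times\{0,1,2,3\}$, and write words over $\Sigma$ as pairs $(x,b)$. Let $\chi$ send $0,1$ to $0$ and send $2,3$ to $3$. Define a causal map $H(x,b)=(E(x),b')$ by
$$
b'_j=\begin{cases}0&\text{if $x_{\le j}$ is entirely blank},\\ \chi(b_j)&\text{if $x_{\le j}$ contains }\bot,\\ b_j&\text{otherwise.}\end{cases}
$$
For $i=1,2$, let $e_i$ replace the first track by $c_0$ and every nonzero entry of the second track by $i$. Put $H_0=He_1$, $H_1=He_2$, and $H_t=H$ for $t\geq2$.

Fix a letter $\diamond\in\Sigma$. Define $g(\diamond^\omega)=\diamond^\omega$ and
$$g(\diamond^t\,a\,w)=\diamond^{t+m}\,a\,H_t(w)\qquad(a\ne\diamond).$$
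This map is computed by a Moore machine.

*Suppose $M$ accepts,* and let $c_N$ be blank. Let $J_k$ be the set of finite words $u$ such that, for some $0\le i\le N-k$, the word $E^i(u)$ is blank and none of $u,\dots,E^i(u)$ contains $\bot$. Each $J_k$ is regular, and $J_k$ is empty for $k>N$.

Let $\tau_k$ be the causal involution that exchanges $1$ and $2$ in the second track at each position $j$ with $x_{\le j}\in J_k$. We claim that
$$\tau_{k+1}H=H\tau_k.$$
Check this at position $j$, with $u=x_{\le j}$. If $u$ is blank, both sides give $0$. If $u$ contains $\bot$, then $u\notin J_k$, and both sides give $\chi(b_j)$. Otherwise $u\in J_k$ if and only if $E(u)\in J_{k+1}$.

Put $\psi_{km}=\tau_k$ and $\psi_{km+1}=H\tau_k$, and let all other $\psi_t$ be the identity. By the claim, $\psi_{t+m-1}\cdots\psi_t=H$ for every $t$.

Now let $\phi_0=\psi_0e_1$, $\phi_1=\psi_1e_2$, and $\phi_t=\psi_t$ for $t\ge2$. All prefixes of $c_0$ lie in $J_0$, so $e_2\tau_0e_1=\tau_0e_1$. Hence $\phi_{t+m-1}\cdots\phi_t=H_t$ for every $t$.

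The map that fixes $\diamond^\omega$ and sends $\diamond^taw$ to $\diamond^{t+1}a\,\phi_t(w)$ is therefore an $m$-th root of $g$. It is strictly causal. It is finite-state because each $\phi_t$ is, and the sequence $(\phi_t)$ is eventually periodic.

*Suppose $M$ rejects,* and that $f^m=g$. The fixed point of $f$ must be $\diamond^\omega$. By strict causality, $f$ increases every finite number of leading $\diamond$'s by at least one. Since $g$ increases it by exactly $m$, the map $f$ increases it by exactly one.

Let $N\ge2$ be least such that $c_N$ contains $\bot$. Choose $j$ so large that $E^i(c_0)_{\le j}$ is not blank for any $i\le N$, and contains $\bot$ for $i=N$. On a word with first track $c_0$, the first $N$ applications of $H$ leave the second track unchanged at all positions from $j$ on. The next application applies $\chi$ to those positions.

Take $a\neq\diamond$, and put $y=a\,(c_0,0^\omega)$ and $y'=a\,(c_0,0^j10^\omega)$. Then
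$$g^2(y)\ne g^2(y'),\qquad g^{N+1}(y)=g^{N+1}(y').$$
By strict causality, $f(y)=\diamond a'w$ and $f(y')=\diamond a'w'$, where $a'\neq\diamond$ and $w,w'$ agree before position $j$.

If $e_2(w)=e_2(w')$, then $gf(y)=gf(y')$, and so $g^2(y)=g^2(y')$, which is false. Thus $e_2(w)$ and $e_2(w')$ differ at some position $j'\geq j$, where their second tracks carry $0$ and $2$. After $N+1$ applications of $H$ these values are $0$ and $3$.

So $g^{N+1}f(y)\ne g^{N+1}f(y')$. This is a contradiction, because $f$ commutes with $g$. ∎

**Corollary 11.** *On the one-way ring with any fixed number $n\ge3$ of players, the symmetric existence problem is undecidable even when the arena allows every transition.*

*Proof.* Take $g$ from the proof above with $m=n-1$, and let $\Sigma$ be the set of states. Let $x$ be the sequence of states of a player after the initial one, and let $y$ be that of the player he observes. He wins if $y\ne x$ and $y\ne g(x)$. For this $g$ the condition is first-order definable, hence expressible in LTL.

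A strategy induces a strictly causal map $f$ from the observed word to the player's own word, and every such map arises in this way. Under a symmetric profile all players follow the same path, so all lose. A deviator who plays $x$ observes $f^m(x)$.

The profile is therefore an equilibrium exactly when $f^m(x)\in\{x,g(x)\}$ for all $x$. The equality $f^m(x)=x$ holds for a single word, so by continuity this condition is equivalent to $f^m=g$. ∎

**Remark.** We do not classify observation graphs that are not Cayley graphs, nor observation relations that reveal only part of a neighbour's state. The criterion of Theorem 3 does not extend to arbitrary graphs: one-way edges also occur under hierarchical observation, where equilibrium existence is decidable [1].
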